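# Your Experience Expires: Tight Arm-Pulling Regret for Robust Agents in Transaction-Based Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the transaction-based multi-agent multi-armed bandit (TMA²B) of Gao et al., agents enter at different times and a seller can offer only her last ω pulls. We show that these two rules together limit what trading can achieve. We take unit-variance Gaussian rewards and require robustness: each agent's regret must grow subpolynomially in her age, however the others play. For every schedule of entry times and budgets, we determine the least total arm-pulling regret, up to a factor 1±ε and an additive constant per agent. It equals the Lai–Robbins constant C times an explicit sum of logarithms of entry gaps and budgets. In a long-running market with evenly spaced entries, budgets B and about n agents present at a time, the optimum per agent is C ln(B/n). In contrast, n agents who start together average (C/n) ln B. The formula extends to experience that stays on sale longer. For the evenly spaced market, we also determine the first-order tradeoff between regret and robustness when one extra message per agent is allowed.**

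***Index Terms*—Multi-agent multi-armed bandits, experience transaction, asynchronous start, regret lower bound.**

## I. Introduction

A lone Multi-Armed Bandit (MAB) learner with budget $B$ that performs well on every instance incurs regret at least about $C\ln B$, where $C$ depends on the instance [2], [3]. Cooperating agents can pay this price once for the whole group [4]. The logarithmic term is also paid only once, up to constants, when agents are asynchronous [5] or buy samples cheaply from a server [6]. In these works, past observations remain available to the group.

The TMA²B model of Gao et al. [1] is different. Agents arrive at different moments, and only the latest $\omega$ pulls of each seller are for sale. A newcomer sees which arm the veterans prefer, but she cannot buy the evidence behind their preference. Gao et al. give an $O(\ln B)$ regret bound for each agent. Their analysis makes no use of the sellers' strategies, and the bound does not decrease with the number of agents. It is natural to ask how much a larger market can improve a guarantee of this kind.

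We answer this question for unit-variance Gaussian rewards. Our contributions are as follows.

1. We prove a lower bound on the total arm-pulling regret of every robust protocol, for every schedule (Theorem 1). It holds even with free purchases and unlimited messages in the trading rounds.
2. We match it with a robust algorithm that makes at most one purchase per trading round and communicates only through counts, prices and sales (Theorem 2). The algorithm uses a common period counter but does not know the schedule.
3. We deduce that, with evenly spaced entries, a larger population reduces only the argument of the logarithm. Keeping experience on sale for $h$ further arrivals divides the leading term by $h+1$ (Corollary 1).
4. We quantify the role of robustness. Suppose entries are $g$ periods apart and agents accept regret $O(G)$ against arbitrary sellers, where $\ln B\lesssim G\le g$. With messages allowed, the optimal long-run regret per agent is $C\ln(g/G)$ to first order (Theorem 3).

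Section II gives the model. Sections III and IV contain the lower bound and the matching solution. Section V treats evenly spaced entries, Section VI reviews related work, and Section VII concludes.

## II. Preliminaries

### A. Model

There are $A\ge2$ arms with known costs $c_a$, scaled so that $\min_a c_a=1$. Pulls of arm $a$ give independent $\mathcal N(r_a,1)$ rewards. An *instance* is a vector $r\in\mathbb R^A$ for which $r_a/c_a$ has a unique maximizer $a^*$. We write

$$\rho=\frac{r_{a^*}}{c_{a^*}},\qquad \Delta_a=c_a\rho-r_a,\qquad \Delta_{\min}=\min_{a\ne a^*}\Delta_a,\qquad C=\sum_{a\ne a^*}\frac2{\Delta_a}.$$

A *period* consists of $\omega$ arm-pulling rounds and one trading round. Periods and agents are publicly numbered. Agent $i\in\{1,\dots,N\}$ enters at the start of period $s_i$ with budget $B_i\ge b_0:=(\omega+1)c_{\max}$. The *schedule* $(s_i,B_i)_i$ is fixed in advance, with $s_1\le\dots\le s_N$. Her *age* in period $k$ is $k-s_i+1$.

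In an arm-pulling round, each present agent pulls one arm and sees only her own reward. In the trading round she offers that period's *batch* by posting its pull counts and a price. Prices come from a common finite set of at least two values in $(0,1)$. Each agent may then buy one batch, which reveals its reward total for each arm. Counts and totals are genuine.

A batch from period $k$ stays on sale in periods $k,\dots,k+H$, even if its seller leaves. We call the integer $H\ge0$ the *shelf life*. The rule of [1] is $H=0$. Letting an entrant also trade just before her first pull is covered, in the lower bound, by increasing $H$ by one.

An agent whose remaining budget is below $b_0$ after a period's pulls posts her batch and leaves. An agent who stays can therefore afford a purchase and another period. Agent $i$ lives for at least $\lfloor B_i/b_0\rfloor$ and at most $B_i$ periods.

### B. Problem Formalization

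The *arm-pulling regret* $R_i(t)$ is the expected sum of $\Delta_a$ over the pulls in agent $i$'s first $t$ periods. We write $R_i$ for its lifetime value. The regret of [1], namely $\rho B_i$ minus her expected reward, equals $R_i$ plus $\rho$ times her expected purchase spending and leftover budget. For $\rho\ge0$, our lower bounds therefore apply to that regret as well.

A *protocol* assigns a policy to each agent. We minimize $\sum_iR_i$ when everyone follows the protocol, subject to the following requirement.

**Definition 1.** Fix a function $K_0(r,\eta)$ and let $G\ge1$. A protocol is *$G$-robust* if every agent $i$ who follows it satisfies

$$R_i(t)\le K_0(r,\eta)\,G\,(1+t/G)^\eta \tag{1}$$

for all instances $r$, all $\eta\in(0,1]$, all $t$, and all policies of the other agents. *Robust* means $1$-robust.

A guarantee of $O(\ln t)$ against arbitrary sellers gives robustness. A lifetime guarantee of $O(G)$ gives $G$-robustness, for example with $G=\ln B$.

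A *chain* is a sequence of agents $i_1<\dots<i_m$ such that

$$d_j=\min\{B_{i_j},\ s_{i_{j+1}}-s_{i_j}-H\}\ge1\quad (j<m).$$

We put $d_m=B_{i_m}$ and $\ln^+x=\max\{\ln x,0\}$, and define

$$\Phi_G=\max_{\text{chains}}\ \sum_{j=1}^m\ln^+\frac{d_j}{G},\qquad \Phi=\Phi_1. \tag{2}$$

If all agents start together, then $\Phi=\ln\max_iB_i$. If $H=0$, all budgets equal $B$, and all entry gaps lie in $[2,B]$, then

$$\Phi=\ln B+\sum_{i<N}\ln(s_{i+1}-s_i).$$

Throughout, $\varepsilon\in(0,1]$. The letter $K$ denotes a constant that may change from line to line. It depends only on $r$, the costs, $\omega$, $\varepsilon$ and, in lower bounds, $K_0$. It never depends on $N$, $H$, $G$ or the schedule.

## III. Lower Bound

A newcomer cannot rule out that the veterans have a mistaken history. She therefore needs fresh evidence, and she needs it early in her life. We first bound the exploration around one entry and then add the bounds over disjoint time intervals.

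**Lemma 1.** Suppose all agents follow a $G$-robust protocol. Fix an arm $a\ne a^*$, an agent $i$ and an integer $1\le t\le B_i/b_0$. Let $M$ be the number of pulls of $a$ by all agents in periods $s_i-H,\dots,s_i+t-1$. Then

$$\mathbb E[M]\ge\frac{2(1-\varepsilon)}{(1+\varepsilon)^2\Delta_a^2}\ln^+\frac tG-K.$$

*Proof:* We may assume $t\ge G$. Put $\sigma=s_i-H$ and $\theta=(1+\varepsilon)\Delta_a$. Let $r'$ be $r$ with $r_a$ increased by $\theta$, so that $a$ is the unique optimal arm of $r'$.

We compare two laws of the whole market's history through period $s_i+t-1$, with everyone following the protocol. Under $P$, the means are $r$ throughout. Under $Q$, they are $r$ before period $\sigma$ and $r'$ from then on. The chain rule gives

$$\mathrm{KL}(P\,\|\,Q)=\theta^2\,\mathbb E[M]/2.$$

The law $Q$ can be imitated on the fixed instance $r'$. Let each agent $j\ne i$ subtract $\theta$ from every arm-$a$ reward generated before period $\sigma$, and feed the result to her prescribed policy. She adjusts purchased totals in the same way, using the posted counts. The adjusted rewards have the law that true rewards have under $Q$. Agent $i$ neither generates nor can buy a reward from before period $\sigma$, so her inputs need no adjustment. Hence all actions have the same joint law as under $Q$, and agent $i$'s guarantee (1) for $r'$ applies under $Q$.

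Let $E$ be the event that at least half of her first $t\omega$ pulls are of $a^*$. Markov's inequality and (1), applied to $r$ and $r'$ with $\eta=\varepsilon$, give

$$P(E^c)+Q(E)\le K(G/t)^{1-\varepsilon}.$$

The Bretagnolle–Huber inequality [8, Thm. 14.2] states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Thus $\theta^2\mathbb E[M]/2\ge(1-\varepsilon)\ln(t/G)-K$. □

**Theorem 1.** For every schedule and shelf life, agents following a $G$-robust protocol satisfy

$$\sum_{i=1}^N R_i\ge(1-\varepsilon)\,C\,\Phi_G-KN.$$

This remains true if the agents know the schedule, share randomness, exchange arbitrary messages in trading rounds, and receive all batches on sale for free.

*Proof:* Take a chain attaining (2). Put

$$t_j=\min\{\lfloor B_{i_j}/b_0\rfloor,\ s_{i_{j+1}}-s_{i_j}-H\},$$

omitting the second term for $j=m$. Then $t_j\ge1$ and $t_j\ge d_j/(2b_0)$. The intervals $[s_{i_j}-H,\ s_{i_j}+t_j-1]$ are pairwise disjoint.

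Apply Lemma 1 to each interval, multiply by $\Delta_a$, and sum over $j$ and $a\ne a^*$. This gives the claim with factor $(1-\varepsilon)/(1+\varepsilon)^2$, and it remains to rescale $\varepsilon$. None of the additional powers affects the proof of Lemma 1. □

## IV. A Matching Solution

To match Theorem 1, agents must avoid exploring simultaneously, because a buyer can obtain only one batch at a time. They must also choose sellers without biasing their samples, although posted counts may depend on rewards.

### A. Arm-pulling Stage

Each agent pulls a single arm throughout a period. Period $k$ is reserved for exploring the arm $a(k)\equiv k\pmod A$, and we call it an $a(k)$-period.

For agent $i$, let $n_a$ and $\bar r_a$ be the number and mean of her samples of arm $a$, pulled or bought. Put

$$\alpha=2(1+\varepsilon),\quad x_t=\sqrt{\alpha\ln t},\quad y_i=(1+\varepsilon)\sqrt{\alpha\ln B_i},\quad \ell_i=(\ln B_i)^{2/\alpha}.$$

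At age $t$ she uses the indices

$$U_a(x)=\frac{\bar r_a+x/\sqrt{n_a}}{c_a},\qquad L_a=\frac{\bar r_a-x_t/\sqrt{n_a}}{c_a}.$$

### B. Experience-trading Stage

Agent $i$ keeps a queue of batches for each arm $a$. Consider any $a$-period $k\ge s_i+A-H$, possibly before her entry, in which she does not pull $a$ but someone else does. The batch of the lowest-numbered such agent joins the queue. It leaves the queue when she buys it, and she uses only its arm-$a$ samples.

Every arm is initially *open*. Once she *closes* an arm, she never buys it again.

### C. Detailed Algorithm

**Algorithm 1** (agent $i$, period $k$, age $t$, arm $a=a(k)$). Steps 2–4 take place in the preceding trading round, before her purchase.

1. If $t\le A$, choose $a$ and go to Step 5.
2. Let the *leader* $b$ maximize $L_b$, and put $\lambda=L_b$. If $t\ge\ell_i$ and either $a=b$ or $U_a(y_i)<\lambda$, close $a$.
3. *Request* $a$ if $a\ne b$, $U_a(x_t)\ge\lambda$, and $a$ is closed or has an empty queue. Signal a request by posting the highest price. In all other situations, post the lowest price.
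4. Without a request, choose $b$. With a request, choose $a$ if $a$ is closed or no lower-numbered agent has signalled. Otherwise *defer* and choose $b$.
5. Pull the chosen arm $\omega$ times.
6. In the trading round, update the queue of $a$. If you deferred and nobody pulled $a$, close $a$. If you are staying, $a$ is open and its queue is nonempty, buy its oldest batch.

The batch in Step 6 is always still on sale. In her first $a$-period this follows from the cutoff $s_i+A-H$. Afterwards, she buys one batch every $A$ periods while the queue is nonempty, and queued batches are at least $A$ periods apart. Hence the delay never increases.

### D. Theoretical Analysis

The analysis has three steps. We control all estimates of an agent by one random variable, show that her leader soon settles on $a^*$, and charge the remaining exploration to a chain. Put $\delta=\varepsilon\Delta_{\min}/(24c_{\max})$.

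**Lemma 2.** Let agent $i$ follow Algorithm 1 while the others use arbitrary policies. There is a random variable $W_i\ge0$ with $\Pr(W_i>z)\le Ke^{-z}$ such that, whenever $n_a\ge1$,

$$|\bar r_a-r_a|\le\delta+\sqrt{2W_i/n_a}. \tag{3}$$

*Proof:* Fix $a$, and reveal the randomness period by period. At the start of a period, it is determined whether agent $i$ will pull $a$. If she will, reveal her rewards one at a time.

Otherwise, first reveal the period's random seeds and all its potential rewards from arms other than $a$. Nobody receives outside information during arm-pulling rounds. So an agent's choices, up to and including her first pull of $a$ in the period, do not depend on the period's arm-$a$ rewards. The set of agents who pull $a$ is now determined, and so is the seller whose batch joins the queue. Reveal that seller's arm-$a$ rewards one at a time. Whether she makes another such pull is determined by what has been revealed. In both cases, finish by revealing the rest of the period.

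In this order, each own or queued sample is conditionally $\mathcal N(r_a,1)$, and its kind is known before its value. Fix $m$ and $m'$. Let $S$ be the centered sum of the first $m$ own samples and the first $m'$ queued samples, as far as they exist. With $n=m+m'$, the exponential supermartingale gives $\mathbb E e^{\xi S}\le e^{\xi^2n/2}$ for all real $\xi$. Therefore

$$\Pr\big(|S|>n\delta+\sqrt{2nz}\big)\le2e^{-n\delta^2/2}e^{-z}.$$

Her data on $a$ always consist of two such prefixes. Let $W_i$ be the least nonnegative value for which (3) always holds. A union bound gives

$$\Pr(W_i>z)\le2Ae^{-z}\sum_{n\ge1}(n+1)e^{-n\delta^2/2}\le Ke^{-z}.\qquad\square$$

**Lemma 3.** In the setting of Lemma 2, there is a random age $\tau_i>A$ with $\Pr(\tau_i>z)\le Kz^{-\alpha/2}$, and hence $\mathbb E\tau_i\le K$, with the following properties. At every age $t\ge\tau_i$, the leader is $a^*$. At these ages, for $a\ne a^*$ and $x\ge0$,

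$$U_a(x)\ge\lambda\ \Longrightarrow\ \Delta_a\sqrt{n_a}\le\frac{x+\sqrt{2W_i}}{1-\varepsilon/6}, \tag{4}$$

$$U_a(x)<\lambda\ \Longrightarrow\ \Delta_a\sqrt{n_a}>\frac{x-\sqrt{2W_i}}{1+\varepsilon/6}. \tag{5}$$

*Proof:* Put $v=e^{2W_i/\alpha}$, and consider ages $t>A$ with $t\ge v$. Then $x_t\ge\sqrt{2W_i}$, so (3) yields

$$U_{a^*}(x_t)\ge\rho-\delta,\qquad L_{a^*}\le\rho+\delta,\qquad L_a\le\rho-23\delta\quad(a\ne a^*).$$

In each $a^*$-period at such an age, either $a^*$ is the leader or $U_{a^*}(x_t)\ge\lambda$. If she stays, she therefore pulls or buys at least one sample of $a^*$, unless she defers and nobody pulls it. That exception occurs at most once, because it closes $a^*$. Allowing for initialization and rounding, we have $n_{a^*}\ge(t-v)/A-5$ when she plans age $t$.

Set $\tau_i=2v+K_1$ for a sufficiently large constant $K_1$. For $t\ge\tau_i$ we get $n_{a^*}\ge t/(2A)-5$ and $x_t/\sqrt{n_{a^*}}\le\delta$. Thus $L_{a^*}\ge\rho-3\delta$, so the leader is $a^*$ and $|\lambda-\rho|\le3\delta$. The tail bound follows from Lemma 2.

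Finally,

$$c_a(U_a(x)-\lambda)=\frac{x}{\sqrt{n_a}}-\Delta_a+(\bar r_a-r_a)+c_a(\rho-\lambda).$$

The last two terms have total absolute value at most $\sqrt{2W_i/n_a}+4c_{\max}\delta$. Since $4c_{\max}\delta\le\varepsilon\Delta_a/6$, both (4) and (5) follow. □

**Theorem 2.** For every schedule and shelf life, Algorithm 1 has the following properties.

(i) Whatever the others do, $R_i(t)\le(1+\varepsilon)^3C\ln t+K$. In particular, the algorithm is robust.

(ii) If everyone follows it, then

$$\sum_{i=1}^NR_i\le(1+\varepsilon)^3\,C\,\Phi+KN.$$

(iii) If everyone follows it, agent $i$ makes at most $(1+\varepsilon)^6\frac{\ln B_i}{\omega}\sum_{a\ne a^*}\frac{2}{\Delta_a^2}+K$ purchases in expectation.

*Proof:* Put $u_a=2(1+\varepsilon)^3/\Delta_a^2$. We square (4), using $(1-\varepsilon/6)^{-2}\le1+\varepsilon$ and $(x+w)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)w^2$. A request for $a\ne a^*$ at age $t\ge\tau_i$ then implies

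$$n_a\le u_a\ln t+KW_i. \tag{6}$$

*Part (i).* From age $\tau_i$ on, she pulls a suboptimal arm only after requesting it. Her number of pulls of $a$ by age $t$ is therefore at most

$$\omega\tau_i+u_a\ln t+KW_i+\omega. \tag{7}$$

Multiply by $\Delta_a$, sum over $a\ne a^*$, and take expectations.

*Part (ii).* Call agent $i$ *regular* if $\tau_i\le\ell_i$ and $\sqrt{2W_i}\le\frac\varepsilon4\sqrt{\alpha\ln B_i}$. By Lemmas 2 and 3, she is irregular with probability at most $K/\ln B_i$. By (7), irregular agents contribute at most $KN$ to the expected regret. The same holds for all pulls made before the ages $\tau_i$.

We claim that a regular agent never requests a closed suboptimal arm. The lowest-numbered requester always pulls the requested arm, so Step 6 closes nothing. A regular agent can thus close $a\ne a^*$ only in Step 2, at an age $t\ge\ell_i\ge\tau_i$, and only because $U_a(y_i)<\lambda$. By (5), from then on

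$$\frac{\Delta_a\sqrt{n_a}}{\sqrt{\alpha\ln B_i}}>\frac{1+3\varepsilon/4}{1+\varepsilon/6}\ge\frac{1+\varepsilon/4}{1-\varepsilon/6}.$$

Her age never exceeds $B_i$, so (4) rules out a later request. This proves the claim.

Fix $a\ne a^*$. Call a period *charged* if some regular agent $i$ of age at least $\tau_i$ pulls $a$ in it. This must be an $a$-period. By the claim, she is its lowest-numbered requester and her queue for $a$ was empty. In particular she is unique, and we call her the period's *owner*. It remains to bound $\omega$ times the number of charged periods.

Suppose $i$ owns period $k$ at age $t$. Every charged period in $[s_i+A-H,\ k-1]$ has given her $\omega$ samples of $a$. Indeed, either she pulled $a$ in that period, or a batch of $\omega$ such samples joined her queue, which is now empty. There is at most one $a$-period in $[s_i-H,\ s_i+A-H-1]$. Hence (6) gives

$$\omega\cdot\#\{\text{charged periods in }[s_i-H,\,k]\}\le u_a\ln t+KW_i+2\omega. \tag{8}$$

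Apply (8) to the last charged period and its owner $i$. Next apply it to the last charged period before $s_i-H$, whose owner $i'$ has age $t'$, and continue backwards. At each step,

$$1\le t'\le\min\{B_{i'},\ s_i-s_{i'}-H\}.$$

The selected owners therefore form a chain, and their ages are at most the corresponding values $d_j$. Their intervals cover every charged period. Consequently,

$$\omega\cdot\#\{\text{charged periods}\}\le u_a\Phi+\sum_{i=1}^N(KW_i+2\omega).$$

Taking expectations and summing with weights $\Delta_a$ proves (ii).

*Part (iii).* She makes at most $\tau_i+\ell_i$ purchases before age $\max\{\tau_i,\ell_i\}$. From that age on, Step 2 prevents her from buying $a^*$, and she buys $a\ne a^*$ only if $U_a(y_i)\ge\lambda$. By (4), this requires $n_a\le(1+\varepsilon)^2u_a\ln B_i+KW_i$. Each purchase adds $\omega$ samples. The term $\ell_i=o(\ln B_i)$ is absorbed by one more factor $1+\varepsilon$ and by $K$. □

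Theorems 1 and 2 identify $C\Phi$ as the optimal arm-pulling regret of robust protocols. Part (iii) bounds the payments between agents, but we do not claim that this bound is optimal.

## V. Evenly Spaced Entries

In this section, $s_i=ig$ for an integer $g\ge1$, and $B_i=B\ge g$. Up to a constant factor, $n=B/g$ agents are present at a time once the market has filled.

### A. Population and Shelf Life

**Corollary 1.** Let $N\ge\ln B$ and $H=hg$ for an integer $h\ge0$. Every robust protocol has average regret at least

$$(1-\varepsilon)\frac{C\ln g}{h+1}-K,$$

and Algorithm 1 has average regret at most $(1+\varepsilon)^3\frac{C\ln g}{h+1}+K$.

*Proof:* The chain of every $(h+1)$-th agent gives $\Phi\ge N\ln g/(h+1)$. Conversely, a chain step that advances by $j\ge h+1$ agents contributes at most

$$\ln((j-h)g)\le j\Big(\frac{\ln g}{h+1}+1\Big).$$

Hence $\Phi\le N\ln g/(h+1)+N+\ln B$. Now apply Theorems 1 and 2. □

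Under the rule $H=0$ of [1], the optimum per agent is $C\ln(B/n)$ to first order. If $n=B^{o(1)}$, trading therefore gives robust agents no first-order gain over learning alone. Halving their regret takes $n=B^{1/2-o(1)}$ simultaneous agents. Keeping each batch on sale for one more arrival has the same effect.

### B. Regret and Robustness

Agents can save exploration by accepting a larger loss when the veterans are wrong. The next theorem shows that Theorem 1 gives the correct rate for this tradeoff.

**Theorem 3.** Let $H=0$ and $B\ge(g+2)b_0$. Let $G$ be an integer with $\max\{A,\ln B\}\le G\le\min\{g,N\}$.

(i) Every $G$-robust protocol, with or without messages, has average regret at least $(1-\varepsilon)C\ln(g/G)-K$.

(ii) Suppose each agent may send one arm name to her successor. Then some protocol guarantees $R_i\le KG$ against arbitrary other agents, and has average regret at most $(1+\varepsilon)^3C\ln(g/G)+K$ when everyone follows it.

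*Proof:* Part (i) follows from Theorem 1 with the chain of all agents. For (ii), we describe the protocol and then bound its regret.

*The hint.* Agent 1 cycles through the arms in her first $G$ periods. She takes as her *hint* $\hat a$ the arm with the best empirical reward-to-cost ratio. This costs at most $KG\le KN$, and $\Pr(\hat a\ne a^*)\le Ke^{-G/K}$. Every later agent pulls arm 1 in her first period and then receives the hint from her predecessor, who is still present. She passes it on unchanged. If no hint arrives, she uses arm 1.

*Active periods.* After this start, call a period *active* if its number is divisible by $G$. Agents run Algorithm 1 on the active periods alone, treating them as consecutive. They signal in the trading round immediately before each active period.

Lemmas 2 and 3 and Theorem 2 still apply, since their proofs use the budget only to ensure that ages are at most $B$ and that requesters can pull. As $H=0$, the bounds for a single agent also hold conditionally on her hint. Measured in active periods, consecutive entries are at most $2g/G$ apart. As in Corollary 1, the chain value is at most $N\ln(2g/G)+N+\ln B$.

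The active periods therefore contribute at most $(1+\varepsilon)^3C\ln(g/G)+K$ to the average regret. Against arbitrary other agents, they cost each agent at most $K(1+\ln B)\le KG$.

*Inactive periods.* Here an agent normally pulls $\hat a$. If an active period ends with leader $b\ne\hat a$ and no test is running, she starts a *test* in the inactive periods. Each step of the test spends one period on $b$ and one on $\hat a$.

Let $S_j$ be her reward from $b$ divided by $c_b$, minus her reward from $\hat a$ divided by $c_{\hat a}$, over the first $j$ steps. The test ends as soon as $S_j<0$. If $S_1,\dots,S_G\ge0$, she abandons the hint permanently and stops testing. In all later inactive periods she runs a second copy of Algorithm 1 as if she were alone, at cost at most $K(1+\ln B)\le KG$.

If $\hat a=a^*$, then $S_j$ is a Gaussian random walk with negative drift, so $\Pr(S_j\ge0)\le e^{-j/K}$. Given the past, each test has expected cost at most $K+KGe^{-G/K}\le K$, including possible abandonment. At most $\tau_i$ tests start. The inactive periods thus cost at most $K$.

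If $\hat a\ne a^*$, the leader settles on $a^*$ within $KG$ periods in expectation. From then on, a test with $b=a^*$ starts at least every $5G$ periods, until she abandons the hint or leaves. A Gaussian random walk with positive drift stays nonnegative forever with positive probability. Each such test therefore leads to abandonment, if she stays to finish it, with conditional probability at least $1/K$. The inactive periods thus cost at most $KG$.

In both cases $R_i\le KG$. When everyone follows the protocol, the second case has probability at most $Ke^{-G/K}$, so the inactive periods add at most $K$ per agent. □

For example, when $g$ is proportional to $B$, accepting regret $O(\sqrt B)$ against arbitrary sellers saves exactly half of the leading term.

## VI. Related Work

The closest work is [1], which introduced the model and gave a per-agent upper bound without a lower bound. Pavamana and Singh [6] bound the pulling regret and buying cost of agents who start together and buy from a server holding the full history. Chen et al. [5] allow arbitrary arrivals, with agents who reliably share their observations. Xu [10] proves lower bounds for open systems in which newcomers have different reward means. Here all agents face the same fixed instance, and the cost of each arrival comes from expiry and robustness.

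Jung, Kannan and Lutz [7] show that copying the most-pulled arm of a UCB learner gives bounded regret. That guarantee relies on the observed learner's policy, and it explains why a lower bound needs a condition such as Definition 1. Vial, Shakkottai and Srikant [11] study malicious recommendations among agents who start together. Cheung and Lyu [12] show that offline data with unrestricted bias cannot improve on UCB, and Lattimore [13] studies the worst-case cost of favoring one arm. Theorem 3 is in the spirit of these tradeoffs. To our knowledge, none of these works determines regret as a function of entry times and shelf life.

Several of our tools are borrowed. Lemma 1 uses the change of measure of Lai and Robbins [2], with a change made partway through time as in Garivier and Moulines [9]. Assigning exploration to one agent at a time follows Wang et al. [4]. The use of a fixed margin $\delta$ follows standard analyses of asymptotically optimal UCB [8, Ch. 8]. The backward selection in Theorem 2 adapts the classical greedy duality between piercing and packing intervals.

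## VII. Conclusion

For robust agents with unit-variance Gaussian rewards, the optimal total arm-pulling regret in TMA²B is $C\Phi$, up to a factor $1\pm\varepsilon$ and a constant per agent. When only the latest batch is for sale and agents with equal budgets enter one after another, this is the cost of restarting a single learner at every arrival. With evenly spaced entries, the factor gained from trading is set by the number of arrivals within one shelf life, while the population enters only inside the logarithm. We have not addressed the optimal level of payments or the agents' incentives to follow the protocol.
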